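# Linearly Convergent Ordered Subsets Without Vanishing Step-Sizes or Stored Gradients, by Interleaved Subiteration-Dependent Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered-subsets (OS) algorithms with a constant step-size generally end in a limit cycle. The usual remedies are a vanishing step-size, which is slow, and stored gradients. We show that a subiteration-dependent preconditioner (SDP) is a third remedy when the image grid is finer than the resolution of the scanner. Each of the $M$ subsets updates only its own sublattice of pixels, and the final image is low-pass filtered once. We consider unconstrained reconstruction with a smooth convex data term, a band-limited system and a shift-invariant quadratic penalty. The output converges to the exact minimizer, at a linear rate, whenever the objective is strongly convex. With randomly drawn subsets, the contribution of the data term to the number of passes is divided by $M$. With cyclic subsets, a nearest-neighbor penalty and a sufficiently fine grid, over-relaxation reduces the number of passes to the order of the square root of the condition number. Linear convergence persists for nearly band-limited systems, with an explicit bias bound. Two lower bounds complete the picture. No rule for choosing subsets and stable scalar step-sizes converges linearly on this class, and the required $M$-fold oversampling cannot be reduced by any fixed positive semidefinite preconditioners.

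## I. Introduction

Image reconstruction in positron emission tomography (PET) must be completed in a few passes through the data. OS algorithms meet this requirement by updating the image after each subset of the projections [2]. With noisy data, however, the subset gradients do not vanish at the solution. Each subiteration moves the image away from it, and a constant step-size typically produces a limit cycle.

One remedy is a vanishing step-size, as in the row-action maximum likelihood algorithm [3] and block sequential regularized expectation maximization (BSREM) [4], [5]. The resulting rates are sublinear. After $k$ passes, the standard bounds on the objective error of such incremental methods are of order $k^{-2/3}$ for convex problems and $k^{-2}$ for strongly convex problems, up to logarithms [6], [7]. Lower bounds of order $k^{-2}$ are known for step-sizes that are constant within a run [8], [9].

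A second remedy is to store a table of subset gradients or a reference image [10]–[12]. This gives linear convergence and underlies recent fast PET solvers [13], but it changes the structure of the algorithm.

Guo *et al.* [1] kept the structure of BSREM and let its diagonal preconditioner depend on the subiteration. They observed speed-ups of 35–50% and proved convergence, without a rate, under two requirements. The step-size must vanish, and the preconditioners of all subsets must approach a common limit. The second requirement reflects the observation in [5] that different scalings for different subsets generally lead to a wrong limit. Their work raises the question of whether an SDP can change the order of convergence of OS.

In this study we show that it can, if both requirements are dropped. We give the subsets preconditioners with *disjoint supports*. A zero of the averaged update is then a fixed point of every subiteration, so the cause of the limit cycle disappears. This fixed point is indeed the wrong image. On an oversampled grid, however, its error is a high-frequency pattern that the scanner cannot see, and a filter removes it exactly. To our knowledge, this is the first OS method that converges linearly on inconsistent data while using only preconditioned subset-gradient steps on a single image.

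The closest earlier work is the dual-free coordinate ascent method of Shalev-Shwartz [14], which stores one vector per subset. For a ridge penalty, the sublattice components of our image obey his recursion, and our Lemma 3 is modeled on his analysis. In effect, the redundant pixels hold a gradient table that the roughness penalty reads and refreshes. Pixel sublattices were used with the full data in grouped coordinate ascent [15]. Fixed example-dependent masks were used for another purpose in [16]. Our acceleration result rests on Young's over-relaxation [17] and its interpretation as a damped wave equation [18].

The results do not cover the nonnegativity constraint, the image-dependent EM scaling or the relative difference prior used in [1].

Section II describes the model and the algorithm. Section III proves convergence, first with and then without exact band limitation, and gives the accelerated rate. Section IV contains the lower bounds, and Section V concludes. Two longer proofs are placed in the appendices.

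## II. Methodology

### A. Regularized Image Reconstruction Model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $M\ge2$ subsets, we minimize over $f\in\mathbb R^q$ the function

$$\Phi:=\frac1M\sum_{i=1}^M\Phi_i,\qquad \Phi_i(f):=F_i(f)+\tfrac12\langle f,Qf\rangle .\tag{1}$$

Here $Q$ is the matrix of the roughness penalty, including its weight. We put $F:=M^{-1}\sum_iF_i$.

In PET, $F_i(f)=M\sum_{l\in I_i}\psi_l((Af)_l)$, where $A$ is the system matrix and $I_i$ is the $i$th subset. For counts $g_l\ge0$ and background $\gamma_l>0$,

$$\psi_l(y)=y-g_l\ln(y+\gamma_l),\qquad y\ge0 .$$

We continue $\psi_l$ to $y<0$ by its second-order Taylor polynomial at $0$. It is then convex with a bounded continuous second derivative. Weighted least squares is another example.

Let $V\subset\mathbb R^q$ be a subspace with orthogonal projector $P$, and let $P^\perp:=I-P$. We call the data term *band-limited* if $F_i(f)=F_i(Pf)$ for all $i$ and $f$. This holds when $A$ is a blur with pass band $V$ followed by an arbitrary matrix. Thus the geometry, attenuation and detector efficiencies need not be shift-invariant.

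### B. BSREM with Subiteration-Dependent Preconditioners

Without its projection, the SDP-BSREM iteration of [1] has the form

$$f^{t+1}=f^t-\eta_t\,S^t\,\nabla\Phi_{i_t}(f^t),\tag{2}$$

where $t$ counts subiterations, $i_t$ is the active subset and $S^t$ is diagonal. A *pass* consists of $M$ subiterations. In *cyclic order* each pass visits $1,\dots,M$. In *random order* the $i_t$ are independent and uniform.

### C. Interleaved Preconditioners

Partition the pixels into $M$ classes, and let $\Pi_i$ be the diagonal $0$–$1$ matrix of class $i$. We take $S^t=M\Pi_{i_t}$ and a constant step-size $\eta$. The algorithm is given in Table I.

**Table I. Interleaved SDP algorithm**

| Stage | Operation |
|---|---|
| Preparation | Choose $f^0$, $\eta$ and the number $N$ of subiterations |
| For $t=0,\dots,N-1$ | $f^{t+1}=T_{i_t}(f^t)$, where $T_i(f):=f-\eta M\,\Pi_i\nabla\Phi_i(f)$ |
| Output | $Pf^N$ |

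Only one image is kept, and the filter $P$ is not used inside the loop. The classes must sample $V$ without aliasing, which sublattices do.

**Lemma 1.** *Consider a periodic $n\times n$ grid with $n=rm$, and let $M=r^2$. Let the classes be the residue classes of the pixel coordinates modulo $r$. Let $V$ consist of the real images whose discrete frequencies lie in $\{-K,\dots,K\}^2$, where $2K<m$. Then $P\Pi_iP=P/M$ for every $i$.*

*Proof.* At pixel $j$, the indicator of the class of pixel $a$ equals
$$\frac1M\sum_\theta \exp\big(2\pi\sqrt{-1}\;\theta\cdot(j-a)/n\big),\qquad \theta\in\{0,m,\dots,(r-1)m\}^2 .$$
Multiplication by the term with index $\theta$ shifts frequencies by $\theta$. If $\theta\ne0$, the shifted band is disjoint from the original one modulo $n$, because $2K<m$. Only $\theta=0$ contributes to $P\Pi_iP$. ∎

The same proof applies to rectangular sublattices and in three dimensions. Every shift-invariant $Q$ commutes with this $P$.

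## III. Convergence of the Interleaved SDP Algorithm

We use the following conditions.

- (i) Each $F_i$ is twice continuously differentiable with $0\preceq\nabla^2F_i\preceq LI$, and $\Phi$ has a minimizer $f^*$.
- (ii) $Q$ is symmetric, $0\preceq Q\preceq\Lambda I$, $QP=PQ$, and $Q\succeq\nu I$ on $V^\perp$ for some $\nu>0$.
- (iii) $P\Pi_iP=P/M$ for all $i$.
- (iv) $F_i(f)=F_i(Pf)$ for all $i$ and $f$.

No balance between the subsets and no consistency of the data is assumed. We measure the inconsistency by
$$\sigma^2:=\frac1M\sum_i|\nabla\Phi_i(f^*)|^2 .$$

The symbol $Q^{-1}$ denotes the inverse on $V^\perp$. Condition (iii) implies

$$MP\Pi_ih=h,\quad M|\Pi_ih|^2=|h|^2\quad(h\in V),\qquad \|P\Pi_i\|^2=1/M.\tag{3}$$

Under (ii) and (iv), we have $\nabla F_i(f)\in V$ and

$$\Phi(f)=\Phi(Pf)+\tfrac12\langle P^\perp f,QP^\perp f\rangle .\tag{4}$$

In particular $f^*\in V$. Define
$$\Gamma(f):=\sum_i\Pi_i\nabla F_i(f),\qquad G(f):=\sum_i\Pi_i\nabla\Phi_i(f)=\Gamma(f)+Qf .$$
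Since the classes are disjoint, $G(f)=0$ if and only if $T_i(f)=f$ for every $i$. We first identify these common fixed points.

**Lemma 2.** *Suppose (i)–(iv) hold, and let $U(f):=f+Q^{-1}P^\perp\Gamma(f)$. Then*
$$PU(f)=Pf,\qquad G(f)=\nabla\Phi(U(f)).\tag{5}$$
*The image $f^\circ:=f^*-Q^{-1}P^\perp\Gamma(f^*)$ is fixed by every $T_i$. It satisfies $Pf^\circ=f^*$ and $|QP^\perp f^\circ|=\sigma$.*

*Proof.* The first identity is clear. By (3), $P\Gamma(f)=\nabla F(f)$. By (iv),
$$\nabla\Phi(U(f))=\nabla F(f)+Qf+P^\perp\Gamma(f)=G(f).$$
Since $\Gamma(f^\circ)=\Gamma(f^*)$, we have $U(f^\circ)=f^*$, and so $G(f^\circ)=0$. Finally,
$$P^\perp\Gamma(f^*)=\Gamma(f^*)-\nabla F(f^*)=\sum_i\Pi_i\nabla\Phi_i(f^*),$$
which has norm $\sigma$ by (3). ∎

We next find a norm in which the subiterations contract on average. Set

$$\eta_0:=\frac1{L+(M+1)\Lambda},\qquad c:=\frac1{L+\Lambda},\qquad \|e\|_c^2:=|Pe|^2+c\,\langle P^\perp e,QP^\perp e\rangle .$$

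Then

$$c\nu|e|^2\le\|e\|_c^2\le|e|^2 .\tag{6}$$

We write $\mathbb E_i$ for the average over $i=1,\dots,M$.

**Lemma 3.** *Suppose (i)–(iv) hold and $\eta=\eta_0$. For any $f,f'$ and $e:=f-f'$,*

$$\mathbb E_i\|T_i(f)-T_i(f')\|_c^2\le\|e\|_c^2-\eta\langle\nabla\Phi(Pf)-\nabla\Phi(Pf'),Pe\rangle-c\eta|QP^\perp e|^2 .\tag{7}$$

*If $\Phi$ is $\mu$-strongly convex, the right side is at most $(1-\eta\mu)\|e\|_c^2$.*

*Proof.* Let
$$x:=Pe,\qquad w:=QP^\perp e\in V^\perp,\qquad h_i:=\nabla\Phi_i(Pf)-\nabla\Phi_i(Pf')\in V,$$
and let $\bar h:=\mathbb E_ih_i$. Then $T_i(f)-T_i(f')=e-\eta a_i$, where $a_i:=M\Pi_i(h_i+w)$.

Put $Z:=M^{-1}\mathbb E_i|a_i|^2$ and $X:=M\,\mathbb E_i\langle\Pi_ih_i,w\rangle$. From (3) and $M\,\mathbb E_i\Pi_i=I$ we obtain
$$\mathbb E_iPa_i=\bar h,\qquad Z=\mathbb E_i|h_i|^2+2X+|w|^2,\qquad \mathbb E_i\langle w,a_i\rangle=X+|w|^2 .$$
Moreover $|Pa_i|^2\le|a_i|^2/M$, so $\mathbb E_i\|a_i\|_c^2\le(1+cM\Lambda)Z$. Expanding the square and eliminating $X$ gives
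$$\mathbb E_i\|e-\eta a_i\|_c^2\le\|e\|_c^2-2\eta\langle\bar h,x\rangle-c\eta\big(Z-\mathbb E_i|h_i|^2+|w|^2\big)+\eta^2(1+cM\Lambda)Z .$$

The terms in $Z$ cancel, because $\eta_0(1+cM\Lambda)=c$. Each $\Phi_i$ is convex with a $(1/c)$-Lipschitz gradient, so cocoercivity gives $c|h_i|^2\le\langle h_i,x\rangle$. This proves (7).

In the strongly convex case, $\langle\bar h,x\rangle\ge\mu|x|^2$. Also $Q\succeq\mu I$ on $V^\perp$ by (4), whence $|w|^2\ge\mu\langle P^\perp e,QP^\perp e\rangle$. ∎

We can now state the main result.

**Theorem 4.** *Suppose (i)–(iv) hold. Run the algorithm of Table I in random order with $\eta=\eta_0$, and let $D:=\|f^0-f^\circ\|_c^2$. Then*

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\big[\Phi(Pf^t)-\Phi(f^*)\big]\le\frac{(L+(M+1)\Lambda)\,D}{N}.\tag{8}$$

*If $\Phi$ is $\mu$-strongly convex, then*

$$\mathbb E\,|Pf^N-f^*|^2\le\Big(1-\frac{\mu}{L+(M+1)\Lambda}\Big)^ND .\tag{9}$$

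*If $f^0\in V$, then $D\le|f^0-f^*|^2+c\sigma^2/\nu$.*

*Proof.* Apply Lemma 3 with $f=f^t$ and $f'=f^\circ$. By Lemma 2, $T_i(f^\circ)=f^\circ$ and $Pf^\circ=f^*$. By convexity, the inner product in (7) is at least $\Phi(Pf^t)-\Phi(f^*)$. Taking expectations and summing gives (8). Iterating the contraction gives (9). The bound on $D$ follows from $|QP^\perp f^\circ|=\sigma$. ∎

By (9), the error bound falls by a fixed factor every $(L/M+2\Lambda)/\mu$ passes, however noisy the data are. The corresponding bound for full gradient descent is $(L+\Lambda)/\mu$. Thus, when the data term dominates and the $F_i$ are about as smooth as $F$, the factor $M$ that OS gains in its first passes is kept to arbitrary accuracy.

We now remove condition (iv) and also treat the cyclic order. In place of (iv) we assume

- (iv′) $\|\nabla^2F_i(f)-P\nabla^2F_i(f)P\|\le\epsilon$ for all $i$ and $f$.

Let $\sigma_\perp^2:=M^{-1}\sum_i|P^\perp\nabla\Phi_i(f^*)|^2$. Under (iv), we may take $\epsilon=0$, and $\sigma_\perp=0$. The next theorem is proved in Appendix A.

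**Theorem 5.** *Suppose (i)–(iii) and (iv′) hold, $\Phi$ is $\mu$-strongly convex with $0<\mu\le\nu$, and $4M\epsilon\le\mu\sqrt{c\nu}$. Then the $T_i$ have a unique common fixed point $f^\circ$, and*

$$|P(f^\circ-f^*)|\le\frac4\mu\Big(\sqrt M\,\sigma_\perp+\frac{M\epsilon\,\sigma}{\nu}\Big).\tag{10}$$

*(a) In random order with $\eta=\eta_0$,*
$$\mathbb E\|f^N-f^\circ\|_c^2\le(1-\eta_0\mu/4)^{2N}\|f^0-f^\circ\|_c^2 .$$

*(b) If $0<\eta\le\mu c^2\sqrt{c\nu}/(16M^2)$, then every pass that visits each subset once multiplies $\|f-f^\circ\|_c$ by at most $1-M\eta\mu/8$. The intermediate subiterates converge to $f^\circ$ at the same rate.*

For example, suppose $F_i(f)=\phi_i(Wf)$ with $0\preceq\nabla^2\phi_i\preceq LI$. Here $W$ is a blur with $\|W\|\le1$, and we set $\tau:=\|WP^\perp\|$. Then $\epsilon\le2L\tau$. Since $\nabla\Phi_i(f^*)=\nabla F_i(f^*)-\nabla F(f^*)$, the quantity $\sigma_\perp$ also carries a factor $\tau$. For a Gaussian blur with a standard deviation of $s$ pixels and the largest band allowed by Lemma 1, $\tau$ is of order $\exp(-\pi^2s^2/(2r^2))$.

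On very fine grids the penalty dominates, and Theorem 4 requires about $\Lambda/\mu$ passes. For nearest-neighbor penalties, over-relaxation replaces this number by its square root. We need one more condition.

- (v) $Q=\varrho(I-B)$ with $\varrho>0$, and $\chi B=-B\chi$ for a diagonal matrix $\chi$ with entries $\pm1$. The sign $\chi$ is constant on each class, and the classes with $\chi=1$ are numbered first.

**Theorem 6.** *Suppose (i)–(v) hold, $\Phi$ is $\mu$-strongly convex, and*
$$\gamma:=\max\big\{\sqrt{\mu/\varrho},\;13L/\nu\big\}\le\tfrac12 .$$
*Run the algorithm of Table I in cyclic order with $\eta=2/(M\varrho(1+2\gamma))$. After $k$ passes,*

$$\Phi(Pf^{kM})-\Phi(f^*)\le4\Big(1+\frac{\mu}{8\varrho\gamma}\Big)^{-k}\big[\Phi(U(f^0))-\Phi(f^*)\big].\tag{11}$$

The proof is in Appendix B. To interpret the result, take the four-neighbor penalty in Lemma 1, with $r$ even and $K$ maximal. Then (v) holds with $\chi$ the checkerboard. The eigenvalues of $Q$ on $V^\perp$ are at least $\frac\varrho2(1-\cos\frac\pi r)\ge\varrho/M$. If $\varrho\ge\max\{26ML,4\mu\}$, the number of passes per fixed reduction of the error bound is therefore
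$$O\Big(\sqrt{\varrho/\mu}+ML/\mu\Big).$$
As the grid is refined with $M$, $L$ and $\mu$ fixed, $\varrho$ grows and the first term dominates. The OS iteration then has the square-root complexity of a momentum method, without a momentum variable.

## IV. Lower Bounds

### A. Comparison with Scalar Relaxation

The pixel dependence of the preconditioner is essential. In the next theorem, the subsets and step-sizes may be chosen with full knowledge of the problem and its solution.

**Theorem 7.** *Suppose (ii) holds, $\dim V\ge2$ and $L\ge21\Lambda$. There are quadratic functions $F_i$ satisfying (i) and (iv), with $\Phi$ $\nu$-strongly convex, and a point $f^0$ with $|f^0-f^*|=1$, such that the following holds. Every sequence (2) with $S^t=I$ and $0\le\eta_t\le2/(L+\Lambda)$ satisfies*
$$|Pf^N-f^*|\ge\frac1{129(N+1)}\qquad\text{for all }N\ge0 .$$

*Proof.* Choose numbers $s_i$ with $\sum_is_i=0$ and $\frac12\le|s_i|\le1$. For even $M$, use $\pm1$. For odd $M$, use $(M-1)/2$ ones and $(M+1)/2$ copies of $-(M-1)/(M+1)$.

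Let $x,y$ be the coordinates along two orthonormal eigenvectors of $Q$ in $V$, and let $a:=(L+\Lambda)/11\ge2\Lambda$. Define $F_i$ on this plane by requiring
$$\Phi_i=a\big[\tfrac12x^2+2y^2+s_i(x+xy)\big].$$
Add to $F_i$ the term $\frac a2|\cdot|^2$ in the remaining directions of $V$. The displayed function has Hessian eigenvalues in $[a/2,5a]$, so (i) and (iv) hold. Also, $\Phi$ is $\nu$-strongly convex and $f^*=0$. Start from $(x,y)=(0,-1)$. The iterates stay in the plane.

Consider $J:=\frac12x^2-y-\frac12y^2$. A step with $h:=a\eta_t\in[0,2/11]$ and $s:=s_{i_t}$ changes $J$ exactly to
$$J^+=(1-4h)J+h(x^2+2y^2)+\tfrac{h^2}2\big[(s+x+sy)^2-(4y+sx)^2\big].$$
We have
$$(s+x+sy)^2\ge \tfrac12s^2-(x+sy)^2,\qquad (x+sy)^2+(4y+sx)^2\le11(x^2+2y^2).$$
Since $h\le2/11$ and $s^2\ge1/4$, it follows that $J^+\ge(1-4h)J+h^2/16$.

If $J\ge\omega>0$, then minimizing over $h$ gives $J^+\ge\omega-64\omega^2$. For $\omega=1/(128n)$ with $n\ge1$, this is at least $1/(128(n+1))$. Initially $J=1/2$. Hence $J\ge1/(128(N+1))$ after $N$ steps. The claim follows from $J\le|f^N|+\frac12|f^N|^2$ and $Pf^N=f^N$. ∎

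When (iii) holds, Theorem 4 gives linear convergence on this same problem.

### B. Necessity of Oversampling

Condition (iii) forces $q\ge M\dim V$, and Lemma 1 attains equality when $m=2K+1$. No fixed positive semidefinite preconditioners need fewer pixels, even if they are not diagonal.

**Theorem 8.** *Suppose (ii) holds, and let $D_1,\dots,D_M$ be symmetric positive semidefinite matrices. Consider*
$$f^{t+1}=f^t-D_{i_t}\nabla\Phi_{i_t}(f^t),\qquad f^0=0,$$
*in cyclic or random order, with $F_i(f)=\frac12|Pf-b_i|^2$. If $Pf^t\to f^*$ in probability for every $b=(b_1,\dots,b_M)\in V^M$, then $q\ge M\dim V$.*

*Proof.* First, $PD_i$ is injective on $V$. Indeed, if $v\in V$ and $PD_iv=0$, then $\langle v,D_iv\rangle=0$, so $D_iv=0$. Adding $v$ to $b_i$ leaves all iterates unchanged, while it moves $f^*$ by $(I+Q)^{-1}v/M$. Thus $v=0$.

For $x\in V$ and $z\in V^\perp$, run one cyclic pass from $x+z$. Let $Y(x,z,b)\in V^M$ list the projections onto $V$ of the $M$ resulting subiterates. The map $Y$ is linear. Let
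$$\mathcal S:=\{(z,b):Y(0,z,b)=0\}.$$

If $(0,b)\in\mathcal S$, then $PD_1b_1=0$. So $b_1=0$ and the first subiterate is $0$. Repeating the argument gives $b=0$. Therefore $\dim\mathcal S\le q-\dim V$.

Now let $\sum_ib_i=0$, so that $f^*=0$. Convergence supplies points $(x_n,z_n)$ with $x_n\to0$ and $Y(x_n,z_n,b)\to0$. In random order, this holds because any $M$ consecutive indices form a cyclic pass with the fixed probability $M^{-M}$. The range of $Y(0,\cdot,0)$ is closed, so $(z,b)\in\mathcal S$ for some $z$. Hence $\dim\mathcal S\ge(M-1)\dim V$. The two dimension bounds prove the theorem. ∎

## V. Conclusion

Subiteration-dependent preconditioning can change the order of convergence of OS. For band-limited data and a shift-invariant quadratic penalty, interleaved preconditioners remove the limit cycle and give linear convergence to the exact minimizer. They retain the factor $M$ in random order and admit square-root acceleration on fine grids. Stable scalar relaxation cannot converge linearly on this class, and the oversampling requirement is sharp for fixed preconditioners.

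That requirement is substantial. In the simulations of [1], with 1.17 mm pixels and a blur of 6.59 mm full width at half maximum, $\tau$ is about $10^{-3}$ for four subsets but is not small for 24. We have not tested the algorithm numerically. A nonnegativity constraint or a nonquadratic penalty on the fine grid would couple the high-frequency pattern to the filtered image. Whether an exact method of this kind exists in those cases remains open.

## Appendix A

This appendix proves Theorem 5.

*Contraction.* Let $\eta=\eta_0$, fix $f,f'$, and put $e:=f-f'$. Let $H_i$ be the mean of $\nabla^2F_i$ over the segment from $f'$ to $f$. Then
$$T_i(f)-T_i(f')=\big[e-\eta_0M\Pi_i(PH_iP+Q)e\big]-\eta_0M\Pi_i(H_i-PH_iP)e .$$

The quadratic functions with Hessians $PH_iP$ satisfy (i) and (iv). Their penalized mean is $\mu$-strongly convex: on $V$ this is inherited from $\Phi$, and on $V^\perp$ it follows from $\nu\ge\mu$. By Lemma 3, the bracket has root mean square norm at most $(1-\eta_0\mu/2)\|e\|_c$.

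By (6), the last term has norm at most $\eta_0M\epsilon(c\nu)^{-1/2}\|e\|_c\le\frac14\eta_0\mu\|e\|_c$. Minkowski's inequality gives

$$\big(\mathbb E_i\|T_i(f)-T_i(f')\|_c^2\big)^{1/2}\le(1-\eta_0\mu/4)\|e\|_c .\tag{12}$$

By Jensen's inequality, $\mathbb E_iT_i=I-\eta_0G$ is a contraction with the same constant. So $G$ has a unique zero $f^\circ$, which is the unique common fixed point. Part (a) follows from (12).

*Bias.* The contraction also gives $\|\hat f-f^\circ\|_c\le(4/\mu)|G(\hat f)|$ for every $\hat f$. Put
$$p_i:=\nabla\Phi_i(f^*),\qquad w:=P^\perp\sum_i\Pi_ip_i,\qquad \hat f:=f^*-Q^{-1}w .$$
Then $|w|\le\sqrt M\sigma$. By (iv′), $\nabla\Phi_i(\hat f)=p_i-w+d_i$ with $|d_i|\le\epsilon|w|/\nu$. Since $P\sum_i\Pi_iPp_i=M^{-1}P\sum_ip_i=0$, we get
$$G(\hat f)=P\sum_i\Pi_iP^\perp p_i+\sum_i\Pi_id_i .$$
Its norm is at most $\sqrt M\sigma_\perp+M\epsilon\sigma/\nu$. As $P\hat f=Pf^*$, this proves (10).

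*Cyclic order.* Let $\eta$ be as in part (b), and put $s:=M\eta$ and $C:=\sqrt M/c$. Then $s\le\mu\sqrt{c\nu}/(16C^2)$, which implies $s\le\eta_0$ and $sC\le1/2$. Let $e:=f-f^\circ$. Convexity of the norm and the contraction of $I-\eta_0G$ give
$$\|e-sG(f)\|_c\le(1-s\mu/4)\|e\|_c .$$

Let $\Delta$ be the total change in a pass from $f$. Each pixel is updated once, so every intermediate image lies within $|\Delta|$ of $f$. Hence $|\Delta+sG(f)|\le sC|\Delta|$. Also $|G(f)|\le C|e|$. These inequalities give $|\Delta|\le2sC|e|\le|e|$ and
$$\|\Delta+sG(f)\|_c\le2s^2C^2(c\nu)^{-1/2}\|e\|_c\le\tfrac18s\mu\|e\|_c .$$
Part (b) follows from the triangle inequality. ∎

## Appendix B

This appendix proves Theorem 6. Dividing $\Phi$ by $\varrho$, we may assume $\varrho=1$. Both $Q=I-B$ and $\chi Q\chi=I+B$ are positive semidefinite, so $\|B\|\le1$ and $Q\preceq2I$. The matrix $\chi B$ is skew-symmetric. With $\ell:=L/\nu$, we have
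$$L\le2\ell,\qquad 13\ell\le\gamma\le\tfrac12,\qquad \mu\le\gamma^2 .$$

*One pass.* Suppose a pass takes $f$ to $f+\Delta$, and let $f^{(i-1)}$ be the image before subset $i$ is used. Put $\widehat\Gamma:=\sum_i\Pi_i\nabla F_i(f^{(i-1)})$. Pixels with $\chi=1$ are updated first, $B$ couples only pixels of opposite sign, and $1/(M\eta)=\frac12+\gamma$. Therefore
$$C\Delta+Qf+\widehat\Gamma=0,\qquad C:=(\tfrac12+\gamma)I-\tfrac12B(I+\chi)=\gamma I+\tfrac12Q+\tfrac12\chi B .$$
Here $\|C\|\le2$. By (3), $\Gamma$ is $L$-Lipschitz. Since $|f^{(i-1)}-f|\le|\Delta|$, the same calculation gives $|\widehat\Gamma-\Gamma(f)|\le L|\Delta|$.

Set
$$u:=U(f),\qquad u^+:=U(f+\Delta),\qquad v:=u^+-u,\qquad \bar u:=u+v/2 .$$
Then $|v-\Delta|\le\ell|\Delta|$. By (5),
$$|Cv+\nabla\Phi(u)|\le(L+2\ell)|\Delta|\le5\ell|v| .$$
Since $|\nabla F(\bar u)-\nabla F(u)|\le\ell|v|$, we conclude that

$$\gamma v+\tfrac12\chi Bv+\nabla\Phi(\bar u)=\xi,\qquad|\xi|\le6\ell|v| .\tag{13}$$

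*Decrease of the objective.* Let $E:=\Phi(u)-\Phi(f^*)$, and define $E^+$ likewise. The inner product of (13) with $v$ gives
$$\langle\nabla\Phi(\bar u),v\rangle\le-(\gamma-6\ell)|v|^2\le0 .$$
The midpoint rule is exact for the quadratic penalty. Together with the convexity and smoothness of $F$, this yields

$$E^+-E\le\langle\nabla\Phi(\bar u),v\rangle+\tfrac L8|v|^2\le-\tfrac\gamma2|v|^2 .\tag{14}$$

*An auxiliary function.* Let $y:=\bar u-f^*$ and $R:=\langle\nabla\Phi(\bar u),y\rangle$. Then
$$R\ge\mu|y|^2,\qquad R\ge\langle y,Qy\rangle\ge\tfrac12|Qy|^2,\qquad R\ge\Phi(\bar u)-\Phi(f^*) .$$
Expanding $\Phi$ at $\bar u$ gives $E^+\le R+\frac{2+L}8|v|^2\le R+\frac13|v|^2$.

With $e:=u-f^*$, define
$$H:=\tfrac\gamma2|e|^2-\tfrac14\langle\chi e,e\rangle ,$$
and define $H^+$ likewise. Then $H^+-H=\gamma\langle v,y\rangle-\frac12\langle\chi v,y\rangle$. Also $\langle\chi Bv,y\rangle=-\langle\chi v,y\rangle+\langle\chi v,Qy\rangle$. The inner product of (13) with $y$ thus gives
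$$H^+-H+R=\langle\xi,y\rangle-\tfrac12\langle\chi v,Qy\rangle\le\tfrac12R+\Big(\frac{36\ell^2}\mu+\frac12\Big)|v|^2 ,$$
where Young's inequality was applied to each of the two terms. Consequently, by (14),

$$H^+-H+\tfrac12E^+\le\Big(\frac{36\ell^2}\mu+\frac23\Big)|v|^2\le\frac{\gamma^2}\mu|v|^2\le\frac{2\gamma}\mu(E-E^+).\tag{15}$$

*The rate.* We have $|e|^2\le2E/\mu$ and $|Qe|^2\le2\langle e,Qe\rangle\le4E$. Since $\langle\chi e,Be\rangle=0$,
$$|\langle\chi e,e\rangle|=|\langle\chi e,Qe\rangle|\le\frac{2\sqrt2\,E}{\sqrt\mu}\le\frac{2\sqrt2\,\gamma E}\mu .$$
Hence $\mathcal L:=H+2\gamma E/\mu$ satisfies $\gamma E/\mu\le\mathcal L\le4\gamma E/\mu$. Inequality (15) reads $\mathcal L^++\frac12E^+\le\mathcal L$, and so
$$\Big(1+\frac\mu{8\gamma}\Big)\mathcal L^+\le\mathcal L .$$
Finally, $\Phi(Pf)\le\Phi(U(f))$ by (4) and (5). Iterating over $k$ passes proves (11). ∎
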